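# The Horizon Cost of Bounded Bridge Functions in Confounded POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Hong, Qi and Xu (2024) learn policies for confounded partially observable Markov decision processes (POMDPs) through reward-emission and dynamic-emission bridge functions. We determine the dependence on the horizon $T$ that a uniform bound $M$ on these functions permits. We assume an observation space of unit volume, bridge equations valid at every state-action pair, constant coverage of an optimal policy, and a finite list of candidate models that contains the truth. For time-varying dynamics, the minimax number of trajectories grows exponentially in $T$, with base between $(M-5)^2$ and $M^2$ when $M\ge 8$. For stationary dynamics, it grows polynomially in $T$ whatever the latent state space, and the optimal degree is $(2+o(1))M^2$ as $M\to\infty$. The degree remains of order $M^2$ for fully stationary models with two actions. The upper bound on the degree rests on a structure theorem: bounded bridge functions force the latent states into $O(M^2)$ classes on which rewards and observable transitions are constant.

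## 1. Introduction

In a confounded POMDP, the policy that produced the data saw a state that the learner does not see. Proxy methods remove the resulting bias by solving integral equations, whose solutions are called bridge functions (Tennenholtz et al., 2020; Bennett & Kallus, 2021; Shi et al., 2022; Lu et al., 2022). In the model-free methods, the bridge represents the value of a target policy. Hong et al. (2024) instead use bridges for the one-step reward and transition laws, which involve no policy. They allow continuous states, and they state a suboptimality bound of order $\sqrt M\,T^2$ times a negative power of the sample size, up to coverage and logarithmic factors. Venkatesh & Malikopoulos (2026) develop cross-fitted estimators for the model-based approach.

The value of a policy is obtained by composing up to $T$ one-step bridges. These are signed kernels, so their compositions can be large. Hong et al. exclude this through Assumption D.3 of their appendix, which bounds the composed value functions by $T$. That assumption enters their Lemma C.1, although their Theorem 4.2 does not list it. We ask what any algorithm can achieve when only the one-step bridges are bounded.

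Existing results on the horizon concern other questions. Zhang & Jiang (2024) show that natural constructions of future-dependent value functions can be exponentially large in unconfounded POMDPs. Zhang & Jiang (2025) prove hardness for model-free evaluation. Jajoo (2026) and Luo et al. (2026) prove exponential lower bounds for evaluation under history-dependent logging. Dann et al. (2021) obtain a horizon exponent proportional to the rank in agnostic low-rank MDPs, which is the closest precedent for our stationary result. There the rank is assumed, whereas we assume neither a rank nor a number of states. Bridges for joint laws also appear in static causal models (Schott, 2026).

Three difficulties arise. (1) The latent space is arbitrary, so a finite dimension has to be extracted from the bridge equations. (2) The emission operator can be arbitrarily ill-conditioned, so value functions have to be controlled without its smallest singular value. (3) A sharp lower bound has to fit nearly $M^2$ states under a bridge bounded by $M$. The usual orthogonal-projection bridge accommodates at most $M$ linearly independent emissions, because its trace is its rank.

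Our contributions are as follows. First, bounded bridges force a finite latent structure (Theorem 3.1). In particular, on a connected state space, a continuous mean reward cannot depend on the state.

Second, we bound the suboptimality of a conservative algorithm without Assumption D.3, completeness, or any condition number (Theorem 4.1).

Finally, we prove lower bounds that match the exponential base and the polynomial degree to leading order in $M$ (Theorem 4.2). Informally, the sample complexity is

$$
M^{2T}\ \text{ for time-varying dynamics},\qquad T^{2M^2}\ \text{ for stationary dynamics}.
$$

The lower bounds hold with completeness, with concentrability at most $8$, and with only two candidate models.

## 2. Preliminaries

The state space $\mathcal S$ and observation space $\mathcal O$ are standard Borel, the action set is finite, and $T\ge2$. Integrals and densities on $\mathcal O$ refer to a probability measure $\mu$.

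A baseline covariate $O_0$, also with values in a standard Borel space, is drawn jointly with $S_1$. Given $S_t$, the observation $O_t$ has density $e_t(\cdot\mid S_t)$ and the logged action $A_t$ has law $\pi^b_t(\cdot\mid S_t)$. Given $(S_t,A_t)$, the reward $R_t\in[-1,1]$ has Lebesgue density $k_t(\cdot\mid S_t,A_t)$ with mean $r_t(S_t,A_t)$, and $S_{t+1}\sim P_t(\cdot\mid S_t,A_t)$. Each draw uses independent randomness. The data are $N$ independent copies of $(O_0,(O_t,A_t,R_t)_{t\le T})$.

Put $H_t=(O_1,A_1,\dots,O_t,A_t)$ and $X_t=(O_0,H_{t-1},A_t)$. A target policy draws $A_t$ from $\pi_t(\cdot\mid O_t,H_{t-1})$. Its value is $\mathcal V(\pi)=\mathbb E^\pi\sum_tR_t$, and $\mathrm{SubOpt}(\pi)=\sup_{\pi'}\mathcal V(\pi')-\mathcal V(\pi)$. Let $g_t(\cdot\mid s,a)$ be the density of $O_{t+1}$ given $S_t=s$ and $A_t=a$.

**Assumption 2.1 (Bounded bridges).** For some $M\ge2$, there are measurable functions $b_R^{[t]}$ ($t\le T$) and $b_D^{[t]}$ ($t<T$), bounded by $M$ in absolute value, such that for every $(s,a)$ and almost every $(r,o,o')$,

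$$
\begin{aligned}
\int e_t(\tilde o\mid s)\,b_R^{[t]}(a,\tilde o,r,o)\,d\tilde o&=e_t(o\mid s)\,k_t(r\mid s,a),\\
\int e_t(\tilde o\mid s)\,b_D^{[t]}(a,\tilde o,o',o)\,d\tilde o&=e_t(o\mid s)\,g_t(o'\mid s,a).
\end{aligned}\tag{1}
$$

These are equations (38) and (39) of Hong et al., who derive them almost surely from their Assumptions 3.1–3.3. We impose them at every $(s,a)$, so that they apply to every target policy. Conditioning on $X_t$ recovers their Assumption 3.2, and their Assumption 3.1 follows from our sampling scheme. Their observation space has a finite volume $V$, and the bounds in their Assumption 4.1(f) correspond to $M=\max\{VM_R,V^2M_D\}$.

**Definition 2.2 (Coverage).** A policy $\pi$ is covered with coefficients $C_1,\dots,C_T$ if there are measurable $w_t$ with $\int\mathbb E[w_t(X_t,o)^2]\,do\le C_t^2$ such that, for almost every $o$ and every bounded measurable $f$,

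$$
\mathbb E\big[w_t(X_t,o)f(S_t,H_{t-1},A_t)\big]=\mathbb E^\pi\sum_a\pi_t(a\mid o,H_{t-1})f(S_t,H_{t-1},a).\tag{2}
$$

This is the integrated form of their equation (19). Taking $f=1$ shows that $C_t\ge1$.

A model is *complete* (their Assumption 3.3) if, for each $t$, $\mathbb E[f(S_t,A_t)\mid X_t]=0$ implies $f(S_t,A_t)=0$ almost surely. It has *stationary dynamics* if $e_t$ and $P_t$ do not depend on $t$. It is *fully stationary* if $k_t$ and $\pi_t^b$ do not depend on $t$ either.

**Notations.** Unmarked expectations refer to the logged process. We write $(E_tu)(s)=\int e_t(o\mid s)u(o)\,do$ and $(P_{t,a}f)(s)=\int f\,dP_t(\cdot\mid s,a)$. The norm of $L^2(\mu)$ is $\|\cdot\|_2$, and $\mathrm{Hel}(\mathbb P,\mathbb P')^2=\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb P'})^2$.

## 3. Methods

### 3.1. The Latent Structure Forced by Bounded Bridges

The current observation plays two roles in (1): it is the proxy on the left and part of the outcome on the right. A bridge must therefore reproduce the emission density, which is a strong constraint.

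**Theorem 3.1 (Finite latent structure).** *Under Assumption 2.1, let $G_t$ be the linear span of $\{e_t(\cdot\mid s):s\in\mathcal S\}$.*

*(a) The dimension $d_t$ of $G_t$ is at most $M^2$ for $t<T$, and at most $4M^2$ for $t=T$.*

*(b) For each $t$ there is a measurable partition of $\mathcal S$ into at most $d_t$ cells with the following property. Let $Z_t$ be the cell of $S_t$. Given $(S_t,A_t)$, the law of $R_t$ and, for $t<T$, the law of $(Z_{t+1},O_{t+1})$ depend only on $(Z_t,A_t)$.*

*(c) If $\mathcal S$ is a connected topological space and $r_t(\cdot,a)$ is continuous, then $r_t(\cdot,a)$ is constant.*

The proof is in Appendix B. Under any target policy, the hidden memory of the system is thus finite. Variation within a cell can still affect the current observation and the logged action.

### 3.2. Stability of Policy Values

Let $F_t=E_t(L^2(\mu))$, a $d_t$-dimensional space of bounded functions on $\mathcal S$. Give it the Euclidean norm

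$$
\|f\|_{F_t}=\min\{\|u\|_2:E_tu=f\}.
$$

Let $v^\pi_t(s;h)$ be the expected reward that $\pi$ collects from time $t$ onward, starting from state $s$ and history $H_{t-1}=h$. Define

$$
\Gamma=2M^T\ \text{ in general},\qquad \Gamma=(3M^2T)^{M^2}\ \text{ for stationary dynamics}.\tag{3}
$$

When several models are involved, the second value applies if all of them have stationary dynamics.

**Lemma 3.2 (Growth of value functions).** *Under Assumption 2.1, for all $\pi,t,h$ we have $v_t^\pi(\cdot;h)\in F_t$ and $1+\|v_t^\pi(\cdot;h)\|_{F_t}\le\Gamma$.*

The stationary case is an analogue, for a branching Bellman recursion, of the uniform polynomial bound on matrix products conjectured by Epperlein & Wirth (2023). See Colbrook & Stepaniants (2026, Theorem 2.1) for the matrix problem. We give a direct proof, which compares two norms through an ellipsoid and a singular value decomposition, as in Bochi (2003).

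**Lemma 3.3 (Stability).** *Let two models on the same observable spaces satisfy Assumption 2.1, with logged trajectory laws $\mathbb P_1,\mathbb P_2$. If $\pi$ is covered in the first model with coefficients $C_t$, then*

$$
|\mathcal V_1(\pi)-\mathcal V_2(\pi)|\le18M^2\,\Gamma\,\mathrm{Hel}(\mathbb P_1,\mathbb P_2)\sum_{t=1}^TC_t .
$$

The two models may have different state spaces and different behavior policies.

### 3.3. Conservative Policy Optimization

The learner receives a list of at most $K$ models, where $K\ge2$. They share their observable spaces, all satisfy Assumption 2.1, and one of them is the truth. We use likelihood-based pessimism, following Uehara & Sun (2021).

**Algorithm 1.** Given $\delta\in(0,1)$, put $\eta=\sqrt{\log(K/\delta)/N}$.

1. Find the logged law $\widehat{\mathbb P}$ in the list with the largest likelihood.
2. Keep the models whose logged laws are within Hellinger distance $\sqrt2\eta$ of $\widehat{\mathbb P}$. Let $\underline{\mathcal V}(\pi)$ be the smallest value of $\pi$ among them.
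3. Return a policy $\widehat\pi$ with $\underline{\mathcal V}(\widehat\pi)\ge\sup_\pi\underline{\mathcal V}(\pi)-\eta$.

## 4. Theoretical Results

**Theorem 4.1 (Upper bound).** *In the setting of Section 3.3, with probability at least $1-\delta$, every policy $\pi$ covered in the true model with coefficients $C_t$ satisfies*

$$
\mathcal V(\pi)-\mathcal V(\widehat\pi)\le52M^2\,\Gamma\sqrt{\frac{\log(K/\delta)}N}\,\sum_{t=1}^TC_t .
$$

Call a model *admissible* if it satisfies Assumption 2.1 and has an optimal policy covered with all $C_t\le8$. Let $N_{\rm all}$ be the least $N$ such that every list of at most $K$ admissible models, on common observable spaces, has an algorithm achieving $\mathrm{SubOpt}\le\varepsilon$ with probability at least $3/4$ under each listed model. Define $N_{\rm stat}$ in the same way for stationary dynamics, and $N_{\rm full}$ for fully stationary models with two actions.

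For $\varepsilon\le1$ and an absolute constant $c$, Theorem 4.1 gives

$$
N_{\rm all}\le c\,T^2M^{2T+4}\,\frac{\log K}{\varepsilon^2},\qquad
N_{\rm full}\le N_{\rm stat}\le c\,(3M^2T)^{2M^2+2}\,\frac{\log K}{\varepsilon^2}.\tag{4}
$$

**Theorem 4.2 (Lower bounds).** *Let $0<\varepsilon\le1/400$.*

*(a) If $M\ge8$, then $N_{\rm all}\ge(250\varepsilon)^{-2}(M-5)^{2T-4}$.*

*For the next two parts, let $q\equiv3\pmod4$ be prime, put $m=q(q+1)$, and suppose $T\ge4m^2\log(2m)$.*

*(b) If $M\ge q+23$, then*

$$
N_{\rm stat}\ge\frac1{(250\varepsilon)^2}\left(\frac{T}{2m^2\log(2m)}\right)^{2m-6}.
$$

*(c) If $M\ge2q+23$, the same lower bound holds for $N_{\rm full}$.*

*Each bound is witnessed by two complete admissible models with finitely many states.*

Both theorems are proved in Appendix C. By the prime number theorem for arithmetic progressions, the largest prime $q\equiv3\pmod4$ below $x$ is $(1-o(1))x$. Combining this with (4) and Theorem 4.2 gives the following.

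**Corollary 4.3.** *Fix $K\ge2$ and $0<\varepsilon\le1/400$. For $M\ge8$,*

$$
(M-5)^2\le\liminf_{T\to\infty}N_{\rm all}^{1/T}\le\limsup_{T\to\infty}N_{\rm all}^{1/T}\le M^2 .
$$

*With $o(1)$ tending to zero as $M\to\infty$,*

$$
(2-o(1))M^2\le\liminf_{T\to\infty}\frac{\log N_{\rm stat}}{\log T}\le\limsup_{T\to\infty}\frac{\log N_{\rm stat}}{\log T}\le2M^2+2 .
$$

*The last display also holds for $N_{\rm full}$, with $(1/2-o(1))M^2$ on the left.*

In all three constructions, only the first action is confounded. The two models disagree about which first action is best, and only a very weak proxy $O_1$ distinguishes them. The state then becomes gradually more visible, until it can carry a substantial reward without violating the bridge bound. Time-varying emissions can gain a factor of nearly $M$ in visibility at each step. A stationary chain can gain a factor of order $T$ at each of nearly $M^2$ rare transitions.

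**Remark 4.4.** The examples satisfy Assumptions 3.1–3.3 and 4.1(a) of Hong et al., and their bridges and densities are uniformly bounded. Hence these conditions cannot yield a suboptimality bound $\mathrm{poly}(T,M,\max_tC_t)N^{-\alpha}$ for any fixed $\alpha>0$, even for fully stationary models. This does not contradict their Lemma C.1. In the notation of Appendix C, any function of $O_2$ that represents the optimal value has $L^2$ norm at least $\tau/(2\sigma)$, so Assumption D.3 fails for large $T$. That assumption therefore cannot simply be dropped.

## 5. Discussion

A bound on the one-step bridges determines the base of an exponential for time-varying dynamics, and the degree of a polynomial for stationary dynamics. On observation spaces of finite volume, it also restricts the mean reward to finitely many values.

Algorithm 1 is a statistical benchmark, and we do not claim that it is computationally efficient. We use finite lists to isolate the horizon and do not determine nonparametric rates, although Lemma 3.3 applies to any Hellinger confidence set of models satisfying Assumption 2.1. The example that attains the leading constant $2$ uses $O(M^2)$ actions, with rewards and a behavior policy that depend on time. For fully stationary models with two actions, we only locate the constant in $[1/2,2]$.

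## A. Definitions and Auxiliary Lemmas

We use two classical results.

- For any norm $\|\cdot\|$ on a real $d$-dimensional space, some Euclidean norm $|\cdot|$ satisfies $|f|\le\|f\|\le\sqrt d\,|f|$ (John, 1948).
- For each prime $q\equiv3\pmod 4$, there is a $\pm1$ matrix $\mathsf H$ of order $q+1$ with orthogonal rows and orthogonal columns (Paley, 1933).

Factoring $d\mathbb P-d\mathbb P'$ as a difference of squares and applying Cauchy–Schwarz gives

$$
|\mathbb E_{\mathbb P}\xi-\mathbb E_{\mathbb P'}\xi|\le\mathrm{Hel}(\mathbb P,\mathbb P')\big(\|\xi\|_{L^2(\mathbb P)}+\|\xi\|_{L^2(\mathbb P')}\big).\tag{5}
$$

A kernel $B$ *reproduces* a function $u$ if $\int u(\tilde o)B(\tilde o,o)\,d\tilde o=u(o)$ for almost every $o$. The next lemma takes a frame of Steiner type (Fickus et al., 2012) and deletes the large entries of its Gram matrix.

**Lemma A.1 (A flat reproducing kernel).** *Let $q\equiv3\pmod4$ be prime and $m=q(q+1)$. On a finite set with the uniform measure, there are $m$ orthonormal mean-zero functions bounded by $\sqrt2$, and a kernel $B$ with $|B-1|\le q+2$ that reproduces these functions and the constants.*

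## B. Proof of Theorem 3.1

**Part (a).** Fix an action $a$. Set $B_t(\tilde o,o)=\int b_D^{[t]}(a,\tilde o,o',o)\,do'$ for $t<T$, and $B_T(\tilde o,o)=\int b_R^{[T]}(a,\tilde o,r,o)\,dr$. Then $|B_t|\le M$ for $t<T$, and $|B_T|\le2M$.

By (1), $B_t$ reproduces each $e_t(\cdot\mid s)$, and hence all of $G_t$. We use the version of each $u\in G_t$ given by the reproducing formula, so that

$$
e_t\le2M,\qquad \sup_o|u(o)|\le2M\|u\|_2\quad(u\in G_t).\tag{6}
$$

We now apply the classical Hilbert–Schmidt dimension count. If $u_1,\dots,u_k\in G_t$ are orthonormal, Bessel's inequality gives

$$
k=\int\sum_{i\le k}\langle u_i,B_t(\cdot,o)\rangle^2\,do\le\iint B_t^2 .
$$

This proves (a). The kernel of $E_t$ is $G_t^\perp$, so $\dim F_t=d_t$. Also $1\in F_t$.

**Part (b).** Consider the multipliers

$$
\mathfrak A_t=\{f\in F_t:\ fF_t\subseteq F_t\}.
$$

This is an algebra of real functions that contains $1$ and has dimension at most $d_t$. The powers of any $f\in\mathfrak A_t$ are linearly dependent, so $f$ takes finitely many values. By polynomial interpolation, the indicators of its level sets lie in $\mathfrak A_t$.

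Partition $\mathcal S$ into the common level sets of a basis of $\mathfrak A_t$. The cell indicators lie in $\mathfrak A_t$ and are linearly independent, so there are at most $d_t$ cells. Every member of $\mathfrak A_t$ is constant on each cell.

For $u,u'\in L^2(\mu)$, integrating the second equation of (1) against $u(o)u'(o')$ gives

$$
(E_tu)\cdot(P_{t,a}E_{t+1}u')=E_t\left[\iint b_D^{[t]}(a,\cdot,o',o)\,u(o)u'(o')\,do\,do'\right]\in F_t .
$$

Thus $P_{t,a}F_{t+1}\subseteq\mathfrak A_t$. In the same way, the first equation shows that $\int_Dk_t(r\mid\cdot,a)\,dr\in\mathfrak A_t$ for every measurable $D\subseteq[-1,1]$. This settles the reward law.

For a cell $Z$ at time $t+1$ and a measurable $D\subseteq\mathcal O$, the function $\mathbf 1_Z\,E_{t+1}\mathbf 1_D$ lies in $F_{t+1}$. Its image under $P_{t,a}$ is the conditional probability of $\{S_{t+1}\in Z,\ O_{t+1}\in D\}$. This probability is therefore constant on the cells at time $t$.

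**Part (c).** By (b), $r_t(\cdot,a)$ has finite range. A continuous function with finite range on a connected space is constant. ∎

## C. Proofs of Theorems 4.1 and 4.2

### C.1. Proof of Theorem 4.1

Let $\mathbb P$ be the true logged law. Apply Markov's inequality to the square root of the likelihood ratio. A candidate $\mathbb P'$ has likelihood at least that of $\mathbb P$ with probability at most

$$
\big(1-\mathrm{Hel}(\mathbb P,\mathbb P')^2/2\big)^N\le e^{-N\mathrm{Hel}(\mathbb P,\mathbb P')^2/2}.
$$

By a union bound, $\mathrm{Hel}(\widehat{\mathbb P},\mathbb P)\le\sqrt2\eta$ with probability at least $1-\delta$. On this event the true model is kept, and every kept law is within $2\sqrt2\eta$ of $\mathbb P$. Lemma 3.3 then gives

$$
\mathcal V(\pi)-\mathcal V(\widehat\pi)\le\mathcal V(\pi)-\underline{\mathcal V}(\pi)+\eta\le36\sqrt2\,M^2\Gamma\eta\sum_tC_t+\eta\le52M^2\Gamma\eta\sum_tC_t.\qquad∎
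$$

### C.2. A Common Template for Theorem 4.2

Put $\tau=125\varepsilon<1/3$. We define two models, indexed by $\theta\in\{1,2\}$.

**States and emissions.** There are two *entry states* $s_{-1},s_{+1}$ and *chain states* $0,1,\dots,n$. The functions $\varphi_s$, $s\ne0$, are orthonormal, have mean zero, and are bounded by $\sqrt2$. A kernel $B$ reproduces them and the constants. Set

$$
e_t(o\mid0)=1,\qquad e_t(o\mid s)=1+\sigma_{t,s}\varphi_s(o),\qquad0<\sigma_{t,s}\le\tau .
$$

These densities lie in $[1/2,3/2]$ and are linearly independent. At time 1, both entry states have the same strength $\sigma_{1,s}=\sigma$.

**Initial law.** Each entry state has probability $1/4$, and the remaining mass is uniform on the chain. If $S_1$ is a chain state, then $O_0=S_1$. If $S_1=s_u$, then $O_0=s_z$ with probability $(1+zu/\theta)/2$, for $z=\pm1$.

**Actions.** An action is a pair $(a,j)$, with a sign $a=\pm1$ and an index $j$ in a finite set $\mathcal J$. A schedule $j_1,\dots,j_T$ is fixed, and the behavior policy always uses the index $j_t$. Its sign is uniform at chain states. At $s_u$, its sign is $a$ with probability $(1+\theta au/4)/2$.

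**Transitions.** At time 1, the state $s_u$ under sign $a$ moves to state $1$ with probability $(1+\beta_\theta(u,a))/2$, and to state $0$ otherwise, where

$$
\beta_\theta(u,a)=\frac{a+2\theta u}{8+2\theta au}\in[-3/4,3/4].
$$

Chain states move within the chain by a matrix $Q_j$ that depends only on the index. State $0$ is absorbing. Each $Q_j$ is triangular in the order $1,\dots,n,0$ and has a positive diagonal. In particular, entry states are never revisited.

**Rewards.** The reward has density $\tfrac12+\bar r\,\mathrm{sgn}(r)$ on $[-1,1]$, whose mean is

$$
\bar r=\rho_t\mathbf 1\{s=n\}-\tfrac12\mathbf 1\{j\ne j_t\}.
$$

We require $0\le\rho_t\le\sigma_{t,n}$ and $\rho_T=\tau$. If $|\mathcal J|>1$, we also require $\rho_t=0$ for $t<T$.

**Lemma C.1.** *Suppose that, under the schedule, $S_2=1$ leads to $S_T=n$ with probability at least $1/2$. Then both models are complete, and each has an optimal policy covered with $C_t\le8$. An algorithm that achieves $\mathrm{SubOpt}\le\varepsilon$ with probability at least $3/4$ in both models needs*

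$$
N\ge\frac1{4\sigma^2}=\frac{(\tau/\sigma)^2}{(250\varepsilon)^2}.
$$

It remains to make $\tau/\sigma$ large while keeping the bridges bounded. Since $E_t\varphi_s=\sigma_{t,s}\mathbf 1_{\{s\}}$, for any $y:\mathcal S\to\mathbb R$ and any $o$, the operator $E_t$ maps

$$
\tilde o\longmapsto y(0)B(\tilde o,o)+\sum_{s\ne0}\varphi_s(\tilde o)\,e_t(o\mid s)\,\frac{y(s)-y(0)}{\sigma_{t,s}}\tag{7}
$$

to the function $s\mapsto e_t(o\mid s)y(s)$.

First take $y$ to be the reward density at $r$. Then $0\le y(0)\le1$, and only $s=n$ contributes to the sum. This gives a reward bridge bounded by $\sup|B|+3$, which is at most $M$ in each case below.

Next fix an action, and let $1+\gamma_s$ be the density of the next observation from state $s$. Since $\gamma_0=0$, formula (7) gives the dynamic bridge

$$
b_D^{[t]}=B(\tilde o,o)+\sum_{s\ne0}\varphi_s(\tilde o)\,e_t(o\mid s)\,\frac{\gamma_s(o')}{\sigma_{t,s}}.\tag{8}
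$$

The observation spaces below are finite. They can be made continuous by replacing their points with equal subintervals of $[0,1]$.

### C.3. Proof of Theorem 4.2(a)

Take $n=1$, a single index, $Q=I$, and $\rho_t=0$ for $t<T$. Let the three functions $\varphi_s$ be the coordinates of $\{-1,1\}^3$. Put $B=1+\sum_s\varphi_s\otimes\varphi_s$, so that $|B|\le4$.

With $\kappa=M-5$, set $\sigma_{t,s}=\tau\kappa^{t-T}$ for $t\ge2$, and $\sigma_{1,s}=\sigma_{2,s}$. At times $t\ge2$, let the unvisited entry states move to $0$.

At $t=1$, expression (8) is at most $4+3(1+\tau)\le8$ in absolute value. For $2\le t<T$, only state $1$ contributes to the sum, and the bound is

$$
4+(1+\sigma_{t,1})\kappa=4+\kappa+\sigma_{t+1,1}\le M .
$$

Lemma C.1 applies with $\tau/\sigma=\kappa^{T-2}$. ∎

### C.4. Proof of Theorem 4.2(b)

Take the functions and the kernel of Lemma A.1, and let $n=m-2$. The strengths $\sigma_s$ will not depend on time. Both entry states have strength $\sigma=\sigma_1$ and use their time-1 transitions at all times. Put

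$$
p=\frac{2m\log(2m)}T\le\frac1{2m}.
$$

Split $\{2,\dots,T-1\}$ into $n-1$ consecutive blocks of length at least $T/(2m)$. This is possible because $T\ge2m$.

Let $\mathcal J=\{1,\dots,n-1\}$. Schedule the index $j$ throughout block $j$, and set $j_1=j_T=1$. Take $\rho_t=0$ for $t<T$. Under $Q_j$:

- state $j$ moves to $j+1$ with probability $p$, and otherwise stays;
- states $j+1$ and $0$ stay;
- every other chain state stays with probability $1/m$, and otherwise moves to $0$.

A chain that begins block $j$ in state $j$ fails to end it in state $j+1$ with probability at most $e^{-pT/(2m)}=1/(2m)$. A union bound over the blocks verifies the hypothesis of Lemma C.1.

Set $\sigma_i=\tau p^{n-i}$, so that $p\sigma_{i+1}=\sigma_i$. Under the index $j$, the ratio $|\gamma_s|/\sigma_s$ is at most

- $\sqrt2$ for each entry state and for $s=j+1$;
- $2\sqrt2$ for $s=j$;
- $\sqrt2/m$ for each remaining state.

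These bounds sum to at most $6\sqrt2$. Hence (8) is bounded by

$$
(q+3)+\sqrt2\cdot\tfrac32\cdot6\sqrt2=q+21\le M .
$$

Lemma C.1 applies with $\tau/\sigma=p^{-(m-3)}\ge(mp)^{-(m-3)}$. ∎

### C.5. Proof of Theorem 4.2(c)

Keep the functions, the kernel, the entry transitions, $n$ and $p$ from Section C.4. Use a single index and $\rho_t=\tau$ for all $t$. Each state $i\in\{1,\dots,n-1\}$ moves to $i+1$ with probability $p$ and otherwise stays. States $0$ and $n$ are absorbing. Set $\sigma_i=\tau(mp)^{n-i}$, and give both entry states the strength $\sigma=\sigma_1$.

The models are fully stationary and have two actions. The chain never moves down, so the block argument above again verifies the hypothesis of Lemma C.1. Since $mp\le1/2$, we have $\sum_{s\ne0}\sigma_s\le3\tau\le1$.

Let $\Phi=\sum_{s\ne0}\varphi_s\otimes\varphi_s$. Expanding $e_t$ in (8) gives

$$
B(\tilde o,o)+\Phi(\tilde o,o')+\sum_{s\ne0}\varphi_s(\tilde o)\Big(\frac{\gamma_s}{\sigma_s}-\varphi_s\Big)(o')+\sum_{s\ne0}\varphi_s(\tilde o)\varphi_s(o)\gamma_s(o').
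$$

We have $\gamma_i/\sigma_i=(1-p)\varphi_i+\varphi_{i+1}/m$ for $1\le i<n$, and $\gamma_n/\sigma_n=\varphi_n$. Thus $|\gamma_s/\sigma_s-\varphi_s|$ is at most $2\sqrt2/m$ at chain states and at most $2\sqrt2$ at entry states. The first sum is therefore bounded by $4+8=12$. Also $|\gamma_s|\le2\sqrt2\sigma_s$, so the second sum is bounded by $4\sqrt2<6$.

Finally, replace $\Phi(\tilde o,o')$ by $B(\tilde o,o')-1$. The two have the same integral in $\tilde o$ against every emission density, so the result is still a bridge. It is bounded by $(q+3)+(q+2)+18\le M$. Lemma C.1 applies with $\tau/\sigma=(mp)^{-(m-3)}$. ∎

## D. Proofs of Lemmas

### D.1. Proof of Lemma A.1

Let $\ell_1,\dots,\ell_{q+1}$ be pairwise nonproportional nonzero linear forms on $\mathbb F_q^2$. Every nonzero vector lies in the kernel of exactly one of them. On points $o=(\zeta,x,i)$ of $\{-1,1\}\times\mathbb F_q^2\times\{1,\dots,q+1\}$, define

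$$
\varphi_{j,k}(o)=\zeta\,\mathsf H_{ij}\,\mathrm{cas}\big(2\pi k\ell_j(x)/q\big),\qquad1\le j\le q+1,\quad k\in\mathbb F_q,
$$

where $\mathrm{cas}=\cos+\sin$. These $m$ functions have mean zero and are bounded by $\sqrt2$. They are orthonormal, by the orthogonality of the columns of $\mathsf H$ and the identity

$$
\sum_{k\in\mathbb F_q}\mathrm{cas}(2\pi kz/q)\,\mathrm{cas}(2\pi kz'/q)=q\,\mathbf 1\{z=z'\}.
$$

The same identity shows that their projection kernel is

$$
\Phi(o,o')=q\,\zeta\zeta'\sum_j\mathsf H_{ij}\mathsf H_{i'j}\mathbf 1\{\ell_j(x)=\ell_j(x')\}.
$$

For $x\ne x'$ this equals $\pm q$. For $x=x'$ it equals $D(o,o')$, where $D(o,o')=m\zeta\zeta'\mathbf 1\{x=x',\,i=i'\}$. Hence $|\Phi-D|\le q$.

Both $\Phi$ and $D$ annihilate constants. The kernel $D$ multiplies any function that is odd in $\zeta$ by $m/(q^2(q+1))=1/q$. Therefore

$$
B=1+\frac q{q-1}(\Phi-D)
$$

reproduces the constants and all $\varphi_{j,k}$, and $|B-1|\le q^2/(q-1)\le q+2$. ∎

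### D.2. Proof of Lemma 3.2

**General dynamics.** Fix $t$ and $h$, and write $\alpha(a\mid o)=\pi_t(a\mid o,h)$. For a bounded measurable family $f=(f_{o,a})$ in $F_{t+1}$, define

$$
\mathsf Tf=\sum_a\int\alpha(a\mid o)\,e_t(o\mid\cdot)\,P_{t,a}f_{o,a}\,do,\qquad r_\alpha=\sum_a\int\alpha(a\mid o)\,e_t(o\mid\cdot)\,r_t(\cdot,a)\,do .
$$

The Bellman equation reads $v_t^\pi(\cdot;h)=r_\alpha+\mathsf Tf$, where $f_{o,a}=v^\pi_{t+1}(\cdot;h,o,a)$. The second term is absent at $t=T$.

Let $u_{o,a}\in G_{t+1}$ satisfy $E_{t+1}u_{o,a}=f_{o,a}$, so that $\|u_{o,a}\|_2=\|f_{o,a}\|_{F_{t+1}}$. By (1),

$$
\mathsf Tf=E_t\Big[\sum_a\iint\alpha(a\mid o)\,b_D^{[t]}(a,\cdot,o',o)\,u_{o,a}(o')\,do'\,do\Big].
$$

Similarly, $r_\alpha$ is represented by $\sum_a\iint\alpha(a\mid o)\,r\,b_R^{[t]}(a,\cdot,r,o)\,dr\,do$. Using $\int_{-1}^1|r|\,dr=1$, we obtain

$$
\|r_\alpha\|_{F_t}\le M,\qquad\|\mathsf Tf\|_{F_t}\le M\sup_{o,a}\|f_{o,a}\|_{F_{t+1}},\qquad\|\mathsf Tf\|_\infty\le\sup_{o,a}\|f_{o,a}\|_\infty.\tag{9}
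$$

The last inequality holds because $\mathsf Tf(s)$ is an average. Backward induction gives $v_t^\pi(\cdot;h)\in F_t$ and

$$
1+\|v_t^\pi(\cdot;h)\|_{F_t}\le\sum_{k=0}^TM^k\le2M^T .
$$

The families in this induction are measurable, because finitely many point evaluations determine an element of $F_{t+1}$.

**Stationary dynamics.** All the $F_t$ are now one Euclidean space $F$, of dimension $d\le M^2$. By John's theorem, choose a Euclidean norm on $F$ with $|f|\le\|f\|_\infty\le\sqrt d\,|f|$. Choose a basis $f_1,\dots,f_d$ that is orthonormal for $\|\cdot\|_F$ and orthogonal for $|\cdot|$. Order it so that $\lambda_k=|f_k|$ is nonincreasing.

Write $c_k(f)$ for the coordinates of $f$, and let $V_k=\mathrm{span}(f_1,\dots,f_k)$, with $V_0=\{0\}$. Define the seminorms

$$
\nu_k(f)=\lambda_k^{-1}\min_{u\in V_{k-1}}\|f-u\|_\infty .
$$

The $|\cdot|$-distance from $f$ to $V_{k-1}$ is $(\sum_{i\ge k}\lambda_i^2c_i(f)^2)^{1/2}$. Hence

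$$
|c_k(f)|\le\nu_k(f)\le\sqrt d\,\|f\|_F.\tag{10}
$$

Let $u\in V_{k-1}$ attain the minimum defining $\nu_k(f)$. For $j<k$, the inclusion $V_{j-1}\subseteq V_{k-1}$ gives $\|f-u\|_\infty\le\lambda_j\nu_j(f)$. Therefore

$$
|c_j(u)|\le|c_j(f)|+\lambda_j^{-1}\|f-u\|_\infty\le2\nu_j(f),\qquad\text{so}\qquad\|u\|_F\le2\sum_{j<k}\nu_j(f).
$$

Apply this decomposition to each member of a family $(f_{o,a})$. Bound $\mathsf T(f-u)$ in the supremum norm and $\mathsf Tu$ in the norm of $F$, using (9) and (10). This gives

$$
\nu_k(\mathsf Tf)\le\sup_{o,a}\nu_k(f_{o,a})+2\sqrt d\,M\sum_{j<k}\sup_{o,a}\nu_j(f_{o,a}).\tag{11}
$$

The minimizers can be chosen measurably when the family takes finitely many values. The general case of (11) follows by uniform approximation in the finite-dimensional space $F$.

Let $L_k=\sup_{t,h}\nu_k(v_t^\pi(\cdot;h))$, which is finite by the general bound. The first term on the right of (11) has coefficient one, and $\nu_k(r_\alpha)\le\sqrt d\,M$. Summing over at most $T$ Bellman steps yields

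$$
L_k\le T\sqrt d\,M\Big(1+2\sum_{j<k}L_j\Big).
$$

Thus $Y_k=1+2\sum_{j\le k}L_j$ satisfies $Y_0=1$ and $Y_k\le(1+2\sqrt d\,MT)Y_{k-1}$. By (10) and $d\le M^2$,

$$
1+\|v_t^\pi(\cdot;h)\|_F\le Y_d\le(1+2\sqrt d\,MT)^d\le(3M^2T)^{M^2}.\qquad∎
$$

### D.3. Proof of Lemma 3.3

**Functions built from model 2.** In model 2, let $U_t(\cdot;h)\in G_t$ represent $v_t^\pi(\cdot;h)$, and put $U_{T+1}=0$. Let $\psi_t(\cdot;h,o,a)$ be the orthogonal projection onto $G_t$ of

$$
\int r\,b_R^{[t]}(a,\cdot,r,o)\,dr+\int b_D^{[t]}(a,\cdot,o',o)\,U_{t+1}(o';h,o,a)\,do',
$$

omitting the second term at $t=T$. Then

$$
U_t(\cdot;h)=\sum_a\int\pi_t(a\mid o,h)\,\psi_t(\cdot;h,o,a)\,do,\tag{12}
$$

because both sides lie in $G_t$ and represent $v_t^\pi(\cdot;h)$. Lemma 3.2 gives $\|U_t\|_2\le\Gamma-1$ and $\|\psi_t\|_2\le M\Gamma$. By (6),

$$
1+|U_t|\le2M\Gamma,\qquad|\psi_t|\le2M^2\Gamma .
$$

**An observable residual.** Take the weights $w_t$ from model 1. Set $w_t(x,\cdot)=0$ on the $\mathbb P_1$-null set where it is not square integrable. Define

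$$
\xi_t=w_t(X_t,O_t)\big(R_t+U_{t+1}(O_{t+1};H_t)\big)-\int w_t(X_t,o)\,\psi_t(O_t;H_{t-1},o,A_t)\,do .
$$

In model $i$, its conditional mean given $(S_t,X_t)$ is $\int w_t(X_t,o)\Delta_i(S_t,H_{t-1},o,A_t)\,do$. Here, with all kernels taken from model $i$,

$$
\Delta_i(s,h,o,a)=e_t(o\mid s)\Big[r_t(s,a)+\int g_t(o'\mid s,a)U_{t+1}(o';h,o,a)\,do'\Big]-\big(E_t\psi_t(\cdot;h,o,a)\big)(s).
$$

For every $(s,h,a)$, equation (1) gives $\Delta_2=0$ for almost every $o$. In model 1, equations (2) and (12) give

$$
\mathbb E_1\xi_t=\mathbb E_1^\pi\big[R_t+U_{t+1}(O_{t+1};H_t)-U_t(O_t;H_{t-1})\big].
$$

Since $\mathcal V_2(\pi)=\mathbb E_2U_1(O_1)$, telescoping yields

$$
\mathcal V_1(\pi)-\mathcal V_2(\pi)=\sum_t\mathbb E_1\xi_t+(\mathbb E_1-\mathbb E_2)U_1(O_1).\tag{13}
$$

**Bounding the residual.** Write $\epsilon_H=\mathrm{Hel}(\mathbb P_1,\mathbb P_2)$. Define a law $\widetilde{\mathbb P}$ for $(X_t,O_t,R_t,O_{t+1})$ as follows, omitting $O_{t+1}$ at $t=T$. Draw $X_t$ from model 1. Draw $S_t$ from a fixed version of its conditional law given $X_t$ in model 2. Then use the kernels of model 2.

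Under $\widetilde{\mathbb P}$, the variable $\xi_t$ has mean zero. The Hellinger distance from $\widetilde{\mathbb P}$ to the corresponding marginal of $\mathbb P_2$ equals the distance between the two laws of $X_t$, which is at most $\epsilon_H$. Its distance to the marginal of $\mathbb P_1$ is therefore at most $2\epsilon_H$.

Under both $\mathbb P_1$ and $\widetilde{\mathbb P}$, the variable $X_t$ has its model-1 law, and $O_t$ has conditional density at most $2M$ given $X_t$. Since $M\ge2$, under either law

$$
\|\xi_t\|_{L^2}\le\big(\sqrt{2M}\cdot2M\Gamma+2M^2\Gamma\big)C_t\le4M^2\Gamma C_t .
$$

By (5), $|\mathbb E_1\xi_t|\le16M^2\Gamma C_t\,\epsilon_H$, and the last term of (13) is at most $4M\Gamma\epsilon_H\le2M^2\Gamma\epsilon_H$ in absolute value. Summing and using $C_t\ge1$ proves the lemma. ∎

### D.4. Proof of Lemma C.1

**Optimal policies.** For both values of $u$, direct substitution gives

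$$
\beta_1(u,+1)-\beta_1(u,-1)=\tfrac2{15},\qquad\beta_2(u,+1)-\beta_2(u,-1)=-\tfrac13 .
$$

Put $a^*_1=+1$ and $a^*_2=-1$. Let $\pi^\theta$ follow the schedule, use the sign $a^*_\theta$ at time 1, and use uniform signs afterward.

This policy is optimal in model $\theta$, even among policies that see the state. The sign has no effect at chain states. When $|\mathcal J|>1$, leaving the schedule costs $1/2$ and can gain at most $\tau<1/2$. At time 2, state $0$ has value $0$ and state $1$ has value at least $\tau/2$. At an entry state, the wrong sign lowers the probability of moving to state $1$ by at least $1/15$, so it loses at least $\tau/30$.

For any target policy $\pi$, the joint law of $(S_1,O_1,A_1)$ does not depend on $\theta$. The first state is an entry state with probability $1/2$, and each sign is wrong in one of the two models. Hence

$$
\mathrm{SubOpt}_1(\pi)+\mathrm{SubOpt}_2(\pi)\ge\tau/60>2\varepsilon.\tag{14}
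$$

**Coverage.** Write the reciprocal of the logged probability of the sign $a_\theta^*$ at $s_u$ as $c_0+c_1u$. It lies in $(0,4]$ for both values of $u$. Define $\omega(s_z)=c_0+\theta c_1z$, and let $\omega=2$ at chain states. Then $|\omega|\le8$. For every $t$, put

$$
w_t=\omega(O_0)\,\mathbf 1\{\text{the sign of }A_1\text{ is }a_\theta^*\}.
$$

Given $S_1$, the covariate $O_0$ is independent of all other variables, and $\mathbb E[z\mid S_1=s_u]=u/\theta$. The conditional mean of $w_t$, given all variables except $O_0$, is therefore the indicator above divided by $\pi_1^b(A_1\mid S_1)$. This is the likelihood ratio of $\pi^\theta$ to the behavior policy, since the two agree after time 1. So (2) holds with $C_t\le8$.

**Completeness.** At time 1, $O_0$ reveals any chain state. On the entry states, the channel matrix $((1+zu/\theta)/2)_{z,u}$ is invertible and both signs have positive probability. This gives completeness at time 1.

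For $t\ge1$, the logged action $A_{t+1}$ is independent of $(S_{t+1},H_t,O_0)$. It therefore suffices to show that $\mathbb E[f(S_{t+1})\mid O_t]=0$ forces $f=0$ on the chain. The hypothesis says that, for almost every $o$,

$$
\sum_s\mathbb P(S_t=s)\,e_t(o\mid s)\,\mathbb E[f(S_{t+1})\mid S_t=s]=0,
$$

where the sum is over states of positive probability. These include every chain state, because the $Q_j$ have positive diagonals. Linear independence of the emissions gives $Q_{j_t}f=0$. Since $Q_{j_t}$ is invertible, $f=0$.

**Indistinguishability.** Suppose that $S_1=s_u$. Let $O_0=s_z$, let $a$ be the logged sign, and put $y=2S_2-1$. Then

$$
\mathbb P_\theta(a,y\mid u)=\frac14\Big(1+\frac{ay}8+\frac{\theta u(a+y)}4\Big).
$$

Multiplying by $(1+zu/\theta)/2$ and averaging over $u$ gives

$$
\mathbb P_\theta(z,a,y\mid S_1\text{ is an entry state})=\frac18\Big(1+\frac{ay}8+\frac{z(a+y)}4\Big).
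$$

Thus the law of $(O_0,A_1,S_2)$ is the same in both models. Condition on this triple. The trajectory from time 2 onward is then independent of $(O_1,R_1)$, and its law does not depend on $\theta$.

If $O_0$ is a chain state, the conditional law of $(O_1,R_1)$ does not depend on $\theta$ either. Otherwise, $R_1$ is uniform and independent of $O_1$, and the density of $O_1$ is a mixture of the two entry emissions. Any two such mixtures are at least $1/2$ pointwise and differ by at most $\sqrt2\sigma$ in $L^2$. Their $\chi^2$ divergence, and hence their Kullback–Leibler divergence, is at most $4\sigma^2$.

The entry case has probability $1/2$. By the chain rule and data processing, the logged laws satisfy $\mathrm{KL}(\mathbb P_1\|\mathbb P_2)\le2\sigma^2$.

By (14), no policy is $\varepsilon$-optimal in both models. An algorithm that succeeds with probability at least $3/4$ in each therefore forces $\mathrm{TV}(\mathbb P_1^{\otimes N},\mathbb P_2^{\otimes N})\ge1/2$. Pinsker's inequality bounds this distance by $\sigma\sqrt N$. Hence $N\ge1/(4\sigma^2)$. ∎
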